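\documentclass[conference]{IEEEtran}
\usepackage{amsmath, amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{proposition}{\bf Proposition}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{definition}{\bf Definition}

\newcommand{\qed}{\hfill$\blacksquare$}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{One Instance or Many: A Quadratic Bound for Randomized Online
Reservation under Arbitrary Price Lists}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\pagestyle{plain}

\begin{abstract}
Infrastructure-as-a-Service (IaaS) clouds sell the same instance under many
reservation options, which differ in period, upfront fee and hourly rate. For
a single option, Wang, Li and Liang showed that many instances can be acquired
online with the same competitive ratio as one, and they left the case of
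several options open. We consider every fixed, finite price list for one
instance type in unlimited supply. Let $R_1$ be the best randomized
competitive ratio on the list, against an oblivious adversary, when at most
one instance is demanded at a time. We give a randomized algorithm that is
$O(R_1^2)$-competitive for arbitrary demands. The hidden constant is absolute.
The proof yields an explicit index $\Lambda^*$ of the price list such that the
optimal ratios for one instance and for many both lie between
$\Omega(\Lambda^*)$ and $O(\Lambda^{*2})$. The same method gives ratio
$O(\log(K+1))$ for $K$ distinct periods and any number of utilization levels,
which is the best possible order in terms of $K$. Reserving for each demand
level separately cannot give our main bound: it loses an unbounded factor on
lists where joint reservation is constant-competitive. Whether the square is
necessary remains open.
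\end{abstract}

\section{Introduction}
\label{sec:intro}

A user of an IaaS cloud can pay for an instance by the hour, or can prepay a
fee to obtain a lower rate for a fixed period. The second choice usually comes
in many variants. Already in 2013, Amazon EC2 offered two reservation periods,
each at three utilization levels \cite{wang13}. A user who cannot forecast its
workload must therefore decide when to reserve, how many instances to reserve,
and under which options.

Wang, Li and Liang \cite{wang13} settled the case of one option. When at most
one instance is demanded at a time, this is the Bahncard problem
\cite{fleischer, kkr}. With larger demands, reserved instances can be
{\em time multiplexed}, so the decisions for different instances interact.
Nevertheless, the optimal competitive ratios remain those of the Bahncard
problem. Their paper closes by asking how to combine options with different
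periods and utilization levels.

With several options there is no single ratio to aim for. Some long price
lists admit constant ratios \cite{lotker}, while others force a ratio that
grows with the number of periods \cite{meyerson, coester}. A user faces one
particular list, and the worst list of the same size says little about it. We
therefore ask the question behind \cite{wang13} for each list on its own:
{\em If one instance can be acquired online at near-optimal cost under a given
price list, can many instances be acquired at near-optimal cost as well?}

We show that the answer is yes for randomized algorithms. Let $R_1$ and $R$ be
the optimal randomized ratios of a list for single-instance and for arbitrary
demands. Our main result (Proposition~\ref{prop:main}) is that every list
satisfies
\begin{equation*}
  R_1 \le R \le O(R_1^2)~.
\end{equation*}
The constant does not depend on the prices, the number of options, the peak
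demand or the horizon. To our knowledge, no bound on $R$ in terms of $R_1$
alone was known for lists that mix periods and utilization levels.

We first rule out the obvious route, which runs a single-instance algorithm
for every demand level. It loses a factor $\Omega(\log n)$ on some lists with
$n$ options and $R = O(1)$, even if every level knows its future
(Sec.~\ref{sec:separate}).

We then give a joint algorithm that reserves fractional instances
(Sec.~\ref{sec:frac}). It is guided by a table, called a {\em plan}, that is
computed from the prices alone. Its update rule is linear in the demand. This
lets the analysis divide the algorithm's holdings among the reservations of
the offline optimum {\em in hindsight}, so the algorithm never has to guess
how instances should be multiplexed. Next, we round fractional reservations
online with a constant loss (Sec.~\ref{sec:rand}). A simple plan then gives
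ratio $O(\log(K+1))$ for $K$ periods, however many utilization levels there
are.

Finally, we tailor the plan to the list (Sec.~\ref{sec:index}). We identify
two patterns in the prices, each of which makes the single-instance problem
hard, and we construct a good plan whenever both are absent. This proves the
main result. It also gives an index, computable from the prices, that
determines $R_1$ and $R$ up to a square. Our results are theoretical, and the
constants are large and not optimized.

\section{Cost Management with Multiple Options}
\label{sec:model}

We first describe the pricing model and the performance measure, and then
examine separate reservation.

\subsection{Price Lists}

{\bf On-Demand Instances:} Time is divided into slots $t = 1, 2, \dots$ Running
an instance on demand costs $p > 0$ per slot.

{\bf Reserved Instances:} There are $n$ {\em options}. Option $i$ has an
integer period $\tau_i \ge 1$, a fee $b_i > 0$ and a rate $a_i \ge 0$. A
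reservation made in slot $t$ costs $b_i$ and is active in slots
$t, \dots, t+\tau_i-1$. In each of them it can serve one unit of demand at
cost $a_i$. Any number of reservations may be made. The prices are fixed and
known to the user. We write $K$ for the number of distinct periods.

If $a_i + b_i < p$, a fresh reservation can replace any on-demand instance, so
lowering $p$ to $a_i + b_i$ changes neither the offline nor the online
problem. Options with $a_i \ge p$ can be deleted. After rescaling, we may
thus assume
\begin{equation}
  \label{eq:normal}
  p = 1, \qquad a_i < 1 \le a_i + b_i \quad \mbox{for all } i,
\end{equation}
and that at least one option remains. We define the {\em fee per slot} and the
{\em effective rate} of option $i$ as
\begin{equation*}
  \rho_i = b_i/\tau_i~, \qquad \alpha_i = \max\{a_i, \rho_i\}~.
\end{equation*}
Back-to-back reservations of option $i$ serve $N$ unit demands, in distinct
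slots within a span of $s$ slots, at cost at most
\begin{equation}
  \label{eq:span}
  b_i + \rho_i s + a_i N~.
\end{equation}

\subsection{The Online Reservation Problem}

In slot $t$ the user learns an integer demand $d_t \ge 0$ and makes $r_i(t)$
new reservations of each option $i$. Let
\begin{equation*}
  X_t(\theta) = \sum_{i :\, a_i \le \theta} \ \sum_{s=t-\tau_i+1}^{t} r_i(s)
\end{equation*}
count the active reservations with rate at most $\theta$, where $r_i(s) = 0$
for $s \le 0$. Demand is served at the lowest rates first, so
$(d_t - X_t(\theta))^+$ units pay more than $\theta$. The total cost is
\begin{equation}
  \label{eq:cost}
  C = \sum_{t,i} b_i r_i(t)
    + \sum_t \int_0^1 (d_t - X_t(\theta))^+ \, \ud\theta~.
\end{equation}
We call the two terms the {\em fees} and the {\em usage cost}. The numbers
$r_i(t)$ must be nonnegative integers. A {\em fractional} schedule may use
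nonnegative reals, and is also charged by \eqref{eq:cost}.

\subsection{Measure of Competitiveness}

Let $C_\OPT(\mathbf{d})$ be the cost of an optimal integral offline schedule
OPT for a finite demand sequence $\mathbf{d}$.

\begin{definition}
  An online algorithm $A$ is {\em $c$-competitive} if
  $\E[C_A(\mathbf{d})] \le c \cdot C_\OPT(\mathbf{d})$ for every sequence
  $\mathbf{d}$ fixed in advance. For a given price list, $R$ is the infimum of
  such $c$ over randomized algorithms. The number $R_1$ is the same infimum
  when only sequences with all $d_t \le 1$ are allowed.
\end{definition}

Clearly $1 \le R_1 \le R$. We bound $R_1$ from below by Yao's principle
\cite{borodin}: if on some finitely supported random single-instance sequence
every deterministic online algorithm has expected cost at least
$c\,\E[C_\OPT] > 0$, then $R_1 \ge c$.

\subsection{Separate Reservation and Its Inefficiency}
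\label{sec:separate}

The strategy called {\em Separate} in \cite{wang13} creates a virtual user for
each level $\ell = 1, 2, \dots$ User $\ell$ needs one instance whenever
$d_t \ge \ell$, and uses only its own reservations. When all rates are zero,
this loses only a constant factor \cite{meyerson, delima}. With several
utilization levels the loss is unbounded.

\begin{proposition}
  \label{prop:separate}
  For every $n \ge 2$ there is a list with $n$ options and
  $R \le 2 \cdot 10^4$ on which Separate costs at least
  $\frac{\ln n}{24} C_\OPT$ for some demand sequence. This holds even if every
  virtual user follows its own optimal offline schedule.
\end{proposition}

The proof is given in Appendix~\ref{app:separate}. In its example, a long
reservation serves low or high levels according to how many short reservations
with better rates are active. Virtual users cannot pass a reservation between
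levels in this way.

\section{Fractional Online Strategy}
\label{sec:frac}

In this section we present a deterministic fractional algorithm whose ratio is
bounded by a quantity that depends only on the prices.

\subsection{The Fractional Online Algorithm}

In each slot the algorithm raises a price $\theta$ until it holds enough
reservations with rates at most $\theta$. While the price rises, it reinvests
in the options it already holds, and it places some new money according to a
plan.

\begin{definition}
  \label{def:plan}
  A {\em plan} gives for each $\theta \in [0,1)$ nonnegative shares
  $\pi_\theta(i)$, with sum at most $1$, to the options with $a_i \le \theta$.
  The shares are step functions of $\theta$. The plan has {\em width}
  $W \ge 1$ if for every option $i$ there are thresholds
  $1 = \theta_0 > \dots > \theta_m \ge 0$, options $\phi_1, \dots, \phi_m$
  called {\em proxies}, and numbers $\ell_1, \dots, \ell_m \ge 0$ (possibly
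  with $m = 0$) such that
  \begin{align}
    & \pi_\theta(\phi_j) \ge e^{-\ell_j}
      \quad \mbox{for } \theta \in [\theta_j, \theta_{j-1})~,
      \label{eq:plan-share} \\
    & \theta_m \le W\alpha_i~, \qquad \rho_{\phi_j} \le W\rho_i~,
      \label{eq:plan-rate} \\
    & \textstyle \sum_{j=1}^m b_{\phi_j}(1+\ell_j) \le W b_i~.
      \label{eq:plan-fee}
  \end{align}
\end{definition}

Intuitively, $b_{\phi_j}(1+\ell_j)$ is the cost of growing a share
$e^{-\ell_j}$ into a whole instance. A plan is narrow if every option can be
imitated by proxies that are cheap to grow and cheap to keep.
Algorithm~\ref{alg:frac} gives the details.

\begin{algorithm}
  \caption{Fractional Online Algorithm $A_\pi$}
  \label{alg:frac}
  \begin{algorithmic}[1]
    \STATE Set the weight $x_i \leftarrow 0$ for every option $i$.
    \FOR{each slot $t$, once $d_t$ is known}
      \STATE Set $x_i \leftarrow 2^{-1/\tau_i} x_i$ for all $i$, and
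      $\theta \leftarrow 0$.
      \WHILE{$\theta < 1$ and $\sum_{i :\, a_i \le \theta} x_i < d_t$}
        \STATE Raise $\theta$ continuously. For all $i$ with
        $a_i \le \theta$, raise $x_i$ according to
        $b_i \, \ud x_i/\ud\theta = x_i + d_t \pi_\theta(i)$.
      \ENDWHILE
      \STATE Let $y_t$ be the final value of $\theta$, and let $\Delta_i(t)$
      be the increase of $x_i$ in the loop.
      \STATE Reserve $r_i(t) = \Delta_i(t) + r_i(t-\tau_i)/2$ for all $i$.
    \ENDFOR
  \end{algorithmic}
\end{algorithm}

\subsection{Performance Analysis: $O(W)$-Competitiveness}

Fix a plan of width $W$ and a demand sequence. Put
\begin{equation*}
  Y = \sum_t d_t y_t~, \qquad S = \sum_{t,i} b_i \Delta_i(t)~.
\end{equation*}
We divide the spending $S$ among the reservations of OPT. Consider such a
reservation $\kappa$, of option $i$, and let $C_\kappa$ be its fee plus its
usage cost. The {\em points} of $\kappa$ are the pairs $(t,\theta)$ such that
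OPT uses $\kappa$ in slot $t$ and $0 \le \theta \le y_t$. Let $Y_\kappa$ be
their total length. With the thresholds and proxies of option $i$, a point has
{\em type $j$} if $\theta \in [\theta_j, \theta_{j-1})$.

For each $j$ we define an {\em account} $x_{\kappa,j}$. It starts at zero and
decays by the same factor as $x_{\phi_j}$ in each slot. It grows only at
points of $\kappa$ with $\theta \ge \theta_j$, where
\begin{equation}
  \label{eq:account}
  b_{\phi_j} \frac{\ud x_{\kappa,j}}{\ud\theta}
  = x_{\kappa,j} + e^{-\ell_j} \, I(\mbox{the point has type $j$})~.
\end{equation}
Here $I(\cdot)$ is the indicator function. Let $S_{\kappa,j}$ be $b_{\phi_j}$
times the total growth of the account. The next lemma says that $Y_\kappa$ can
be large only if the accounts of $\kappa$ spend even more. It is proved in
Appendix~\ref{app:account}.

\begin{lemma}
  \label{lem:account}
  Every reservation $\kappa$ of OPT satisfies
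  $Y_\kappa \le 3W C_\kappa + \frac{1}{e} \sum_j S_{\kappa,j}$.
\end{lemma}

\begin{proposition}
  \label{prop:frac}
  With a plan of width $W$, Algorithm~\ref{alg:frac} has cost at most
  $57 W C_\OPT$.
\end{proposition}

{\bf Proof:}
In the loop, $\sum_i b_i \, \ud x_i/\ud\theta \le 2d_t$, so $S \le 2Y$. The
renewals form a geometric series, so the fees are at most $2S \le 4Y$. The
active amount of option $i$ in slot $t$ is
$\sum_{s \le t} \Delta_i(s) 2^{-\lfloor (t-s)/\tau_i \rfloor} \ge x_i$. Hence
$X_t(\theta) \ge d_t$ for $y_t \le \theta < 1$, and the usage cost is at most
$Y$. The total cost is thus at most $5Y$.

Fix an option $\phi$ and let $\sigma$ be the sum of all accounts whose proxy
is $\phi$. By \eqref{eq:plan-share}, these accounts grow only when
$\theta \ge a_\phi$. OPT uses at most $d_t$ reservations in slot $t$, and a
point has at most one type for each of them. Therefore
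\begin{equation*}
  b_\phi \, \ud\sigma/\ud\theta \le \sigma + d_t \pi_\theta(\phi)~.
\end{equation*}
The weight $x_\phi$ satisfies this with equality and has the same decay. It
follows that $\sigma \le x_\phi$ at all times, and then that $\sigma$ never
grows faster than $x_\phi$. Thus $\sum_{\kappa,j} S_{\kappa,j} \le S \le 2Y$.

A unit of demand that OPT serves on demand contributes $y_t \le 1$ to $Y$ and
$1$ to $C_\OPT$. The other units contribute $\sum_\kappa Y_\kappa$ to $Y$. By
Lemma~\ref{lem:account},
\begin{equation*}
  Y \le 3W C_\OPT + 2Y/e~.
\end{equation*}
Hence $5Y \le 15 W C_\OPT/(1-2/e) \le 57 W C_\OPT$.
\qed

\section{Randomized Online Strategy}
\label{sec:rand}

In this section we turn fractional reservations into whole ones. The rounding
must preserve $X_t(\theta)$ for all slots and rates at once. Its loss must
also be independent of the number of options, which may be huge even when
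$R_1$ is small.

\subsection{The Randomized Online Algorithm}

We use repeated thinning with repairs, following the idea of quasi-uniform
sampling \cite{varadarajan, chan}. Let $k_j = 64^j$, and choose $J \ge 1$ with
$k_J \ge n$. Put $g_1 = 12$ and $g_j = 1 + 4^{2-j}$ for $j \ge 2$.

We cut the fractional schedule into {\em tokens}. A token of option $i$ is
created whenever the cumulative amount reserved of that option reaches a new
positive multiple of $1/(2k_J)$. It is {\em live} for $\tau_i$ slots, starting
with the slot of its creation. A token is {\em better} than another if its
rate is lower, with ties broken by order of creation. The algorithm forms
nested samples $T_J \supseteq \dots \supseteq T_0$ of the tokens.

Fix $j$ and a size $m$. If at least $m$ tokens of $T_j$ are live in a slot,
the $m$ best of them form the {\em leading set} of that slot, and we say that
they {\em lead}. In a leading set $P$, consider the token that expires first
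and the token whose first slot of leading is latest, breaking ties in favour
of the better token. The worse of these two is the {\em owner} of $P$. The
owner is known as soon as $P$ first appears.

\begin{algorithm}
  \caption{Online Rounding, in slot $t$}
  \label{alg:round}
  \begin{algorithmic}[1]
    \STATE Put the new tokens into $T_J$. For $j = J, \dots, 1$, put each new
    token of $T_j$ into $T_{j-1}$ independently with probability $g_j/64$.
    \STATE For each new token of $T_0$, reserve one instance of its option.
    \FOR{all $1 \le j \le J$ and $d \ge 1$ such that $T_j$ has a leading set
    $P$ of size $dk_j$}
      \IF{$|P \cap T_{j-1}| < dk_{j-1}$ and $(j,P)$ is not yet repaired}
        \STATE {\em Repair} $(j,P)$ by reserving $d$ instances of the option
        of the owner of $P$.
      \ENDIF
    \ENDFOR
  \end{algorithmic}
\end{algorithm}

Our randomized algorithm runs $A_\pi$, doubles its reservations, and passes
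them to Algorithm~\ref{alg:round}.

\subsection{Performance Analysis: $O(\log(K+1))$-Competitiveness}

Repairs are cheap because a token owns at most $2m$ leading sets of size $m$,
however long it lives. Appendix~\ref{app:round} proves this and derives the
following lemma.

\begin{lemma}
  \label{lem:round}
  Given any fractional schedule that does not depend on its random choices,
  Algorithm~\ref{alg:round} always has at least $\lfloor X_t(\theta) \rfloor$
  active reservations with rate at most $\theta$, for all $t$ and $\theta$.
  Its expected fees are at most $84$ times the fractional fees.
\end{lemma}

\begin{proposition}
  \label{prop:rand}
  With a plan of width $W$, the randomized algorithm is
  $10^4 W$-competitive.
\end{proposition}

{\bf Proof:}
For an integer $d \ge 0$ and $X \ge 0$ we have
$(d - \lfloor 2X \rfloor)^+ \le 2(d-X)^+$. Indeed, the left side is zero if
$X \ge d/2$, and the right side is at least $d$ otherwise. By
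Lemma~\ref{lem:round}, the usage cost is at most twice that of $A_\pi$, and
the expected fees are at most $168$ times those of $A_\pi$. Now apply
Proposition~\ref{prop:frac}.
\qed

\begin{corollary}
  \label{cor:logk}
  Every list with $K$ distinct periods has $R = O(\log(K+1))$.
\end{corollary}

{\bf Proof:}
For a period $\tau$ and a power of two $f$, let $\phi(\tau,f)$ be an option of
lowest rate among those with period $\tau$ and fee less than $2f$, if there is
one. For each $\theta$ and $\tau$, take the least $f$, if any, for which
$\phi(\tau,f)$ has rate at most $\theta$, and give that option the share
$1/K$.

For option $i$, split $[a_i,1)$ into intervals according to the value of $f$
chosen for $\tau_i$, and use $\phi(\tau_i,f)$ as the proxy. These values are
distinct powers of two and are at most $b_i$. The proxies therefore have total
fee at most $4b_i$, and each has fee per slot at most $2\rho_i$. The plan has
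width $4(1+\ln K)$.
\qed

No better order is possible in terms of $K$. Lists with zero rates contain the
parking permit problem with $K$ permits, for which every randomized algorithm
has worst-case ratio $\Omega(\log K)$ \cite{meyerson}.

\section{Tailoring the Strategy to a Price List}
\label{sec:index}

Corollary~\ref{cor:logk} uses only the number of periods. In this section we
construct, for every list, a plan of width $O(R_1^2)$.

\subsection{The Index of a Price List}

Fix $\Lambda = 2^L$ with an integer $L \ge 6$. We describe option $i$ by two
integer coordinates and a rounded fee:
\begin{equation*}
  u_i = \Big\lfloor \log_\Lambda \frac{1}{\alpha_i} \Big\rfloor, \quad
  v_i = \Big\lfloor \log_2 \frac{1}{\rho_i} \Big\rfloor, \quad
  \bar b_i = 2^{\lfloor \log_2 b_i \rfloor}.
\end{equation*}
Option $i$ {\em dominates} $(u,v)$ if $u_i \ge u$ and $v_i \ge v$, that is, if
$\alpha_i \le \Lambda^{-u}$ and $\rho_i \le 2^{-v}$. For integers $u \ge 1$
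and $v \ge 0$, let $B(u,v)$ be the least rounded fee of an option that
dominates $(u,v)$, or $\infty$ if there is none. The function $B$ is
nondecreasing in both arguments, and $B \ge 1/2$ by \eqref{eq:normal}.

{\bf Many Time Scales:}
Fix $u$, and let $f_1 < f_2 < \cdots$ be the finite values of $B(u,\cdot)$.
Define
\begin{equation*}
  F_h = \min \{ B(u+1, v+L) : B(u,v) = f_h \}~.
\end{equation*}
Then $f_h \le F_h \le F_{h+1}$. The ratio $F_h/f_h$ measures the extra fee
needed at scale $h$ to cut both running costs by a factor $\Lambda$. Our first
condition says that this is cheap at only a few scales:
\begin{equation}
  \label{eq:cond-a}
  \sum_h \exp(-2\Lambda F_h/f_h) \le 64\Lambda^2
  \quad \mbox{for all } u \ge 1.
\end{equation}

{\bf Many Incomparable Options:}
For each rounded fee $f$, we cover the region $\{B \le f\}$ greedily by
options with rounded fee at most $\Lambda f$. Start at $v = 0$, and repeat the
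following steps while $B(1,v) \le f$.
\begin{enumerate}
  \item Take the largest $u$ with $B(u,v) \le f$, and call $(u,v)$ a
  {\em pivot}.
  \item Among the options $\phi$ with $\bar b_\phi \le \Lambda f$ and
  $u_\phi \ge u$, choose one with the largest $v_\phi$. Note that
  $v_\phi \ge v$.
  \item Set $\phi_f(v') = \phi$ for $v \le v' \le v_\phi$, and continue from
  $v = v_\phi + 1$.
\end{enumerate}
By construction, $\phi_f(v)$ dominates $(u,v)$ whenever $B(u,v) \le f$.
Successive pivots $(u^k,v^k)$ and $(u^{k+1},v^{k+1})$ satisfy
\begin{equation}
  \label{eq:pivot}
  B(u^k, v^{k+1}) > \Lambda f, \quad u^{k+1} < u^k, \quad v^{k+1} > v^k.
\end{equation}
Let $\Phi(u,f) = \{ \phi_f(v) : B(u,v) = f \}$. Our second condition is
\begin{equation}
  \label{eq:cond-b}
  |\Phi(u,f)| \le e^\Lambda \quad \mbox{for all $u \ge 1$ and all $f$.}
\end{equation}

\begin{definition}
  The {\em index} $\Lambda^*$ of a price list is the least power of two
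  $\Lambda \ge 64$ for which \eqref{eq:cond-a} and \eqref{eq:cond-b} hold.
\end{definition}

Both conditions hold once $\Lambda \ge n$. The index therefore exists, and it
is found by checking $O(\log(n+1))$ values of $\Lambda$.

\subsection{Performance Analysis: $O(R_1^2)$-Competitiveness}

A failure of either condition gives a hard single-instance input. The next two
lemmas are proved in Appendices~\ref{app:scales} and \ref{app:search}.

\begin{lemma}
  \label{lem:scales}
  If \eqref{eq:cond-a} fails for $\Lambda$, then $R_1 \ge \Lambda/56$.
\end{lemma}

\begin{lemma}
  \label{lem:search}
  If \eqref{eq:cond-b} fails for $\Lambda$, then $R_1 \ge \Lambda/16$.
\end{lemma}

We now show that there is no other obstacle to a narrow plan.

\begin{proposition}
  \label{prop:plan}
  If \eqref{eq:cond-a} and \eqref{eq:cond-b} hold for $\Lambda$, the list has
  a plan of width $36\Lambda^2$.
\end{proposition}

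{\bf Proof:}
Fix $u \ge 1$. Put $q_h = \exp(-2\Lambda F_h/f_h)/(64\Lambda^2)$, and
$q_h = 0$ beyond the last scale. For
$\theta \in [\Lambda^{-u}, \Lambda^{1-u})$ and each $h$, divide the share
\begin{equation*}
  \tilde q_h = \frac{q_h + q_{h+1} + \dots + q_{h+L}}{L+1}
\end{equation*}
equally among the options in $\Phi(u,f_h)$. An option that occurs for several
$h$ receives the sum. These options have rate at most $\Lambda^{-u}$, and the
shares total at most $1$ by \eqref{eq:cond-a}. All shares are zero for
$u > \max_i u_i$ and for $\theta = 0$. This defines a plan.

Consider an option $i$. If $u_i \le 1$, then $\Lambda^2 \alpha_i > 1$ and no
proxies are needed. Otherwise $v_i \ge 2L$, since $\rho_i \le \alpha_i$. Put
$v = v_i - 2L$. Group the integers $u = 1, \dots, u_i - 1$ by the value
$f = B(u,v) \le b_i$. Each group corresponds to an interval of prices
$\theta$, on which we use the proxy $\phi_f(v)$. The last threshold is
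$\Lambda^{1-u_i} < \Lambda^2\alpha_i$. Every proxy has fee per slot at most
$2^{-v} < 2\Lambda^2\rho_i$. So \eqref{eq:plan-rate} holds.

Next we bound the shares. Write $M(u) = B(u,v+L)$, which is at most $b_i$ for
$u \le u_i$. Take $u < u_i$, and let $f = B(u,v) = f_h$. Then
$M(u) = f_{h+j}$ for some $0 \le j \le L$, and
\begin{equation*}
  F_h \le M(u+1)~, \quad F_{h+j} \le B(u+1, v+2L) \le b_i~.
\end{equation*}
Both $q_h$ and $q_{h+j}$ occur in $\tilde q_h$. Let
\begin{equation*}
  s(u) = \min \{ M(u+1)/f,\ b_i/M(u) \} \ge 1~.
\end{equation*}
By \eqref{eq:cond-b}, for $\theta \in [\Lambda^{-u}, \Lambda^{1-u})$,
\begin{align*}
  1 - \ln \pi_\theta(\phi_f(v))
  & \le 1 + \ln(64\Lambda^2(L+1)) \\
  & \quad + \Lambda + 2\Lambda s(u) \ \le\ 4\Lambda s(u)~.
\end{align*}
Let $u_f$ maximize $s(u)$ in the group of $f$. The proxy of this group has fee
less than $2\Lambda f$. The sum in \eqref{eq:plan-fee} is thus at most
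$8\Lambda^2 \sum_f f s(u_f)$.

Call $f$ {\em low} if $M(u_f) < \sqrt{f b_i}$. There are three cases.

{\em Case 1:} $f$ is not low. Then
$f s(u_f) \le f b_i/M(u_f) \le \sqrt{f b_i}$.

{\em Case 2:} $f$ is low, and $f'$ is the next larger low value. Then
$u_f + 1 \le u_{f'}$, so
$f s(u_f) \le M(u_f+1) \le M(u_{f'}) < \sqrt{f' b_i}$.

{\em Case 3:} $f$ is the largest low value. Then
$f s(u_f) \le M(u_f+1) \le b_i$.

Each term $\sqrt{f b_i}$ is used at most once, and the values $f \le b_i$ are
distinct powers of two. Hence
\begin{equation*}
  \sum_f f s(u_f) \le b_i + \frac{b_i}{1-2^{-1/2}} < 4.5\, b_i~,
\end{equation*}
which gives \eqref{eq:plan-fee} with $W = 36\Lambda^2$.
\qed

Our main result follows.

\begin{proposition}
  \label{prop:main}
  Every price list satisfies
  \begin{equation*}
    \Lambda^*/112 \ \le\ R_1 \ \le\ R \ \le\ 36 \cdot 10^4 \, \Lambda^{*2}~.
  \end{equation*}
  In particular, the randomized algorithm with the plan of
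  Proposition~\ref{prop:plan} for $\Lambda^*$ is $O(R_1^2)$-competitive for
  arbitrary demands.
\end{proposition}

{\bf Proof:}
The upper bound follows from Propositions~\ref{prop:rand} and
\ref{prop:plan}. The lower bound is trivial if $\Lambda^* = 64$. Otherwise one
of the two conditions fails for $\Lambda^*/2$, and Lemma~\ref{lem:scales} or
Lemma~\ref{lem:search} applies.
\qed

\begin{corollary}
  For any family of price lists, the following are equivalent: $R_1$ is
  bounded, $R$ is bounded, and $\Lambda^*$ is bounded.
\end{corollary}

For a specific list, our bounds can also give the exact order. Take
$(\tau_h, b_h, a_h) = (4^h, 2^h, 0)$ for $h = 1, \dots, K$, so that each fee
is the square root of the period. For $u = 1$, at least $K-2L+1$ scales have
$F_h/f_h = \Lambda$. Hence \eqref{eq:cond-a} forces
$\Lambda^* = \Omega(\sqrt{\log K})$. Now give option $1$ the share $1/2$ and
every other option the share $1/(2K)$. Let $j$ be least with
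$4^j \ge 1 + \ln 2K$, and let option $h$ have the single proxy
$\max\{1, h-j\}$ on $[0,1)$. This plan has width $2^j$. So both $R_1$ and $R$
are $\Theta(\sqrt{\log K})$ on this list.

\section{Related Work}
\label{sec:related}

Our model extends that of Wang, Li and Liang \cite{wang13}. For one option
whose rate is a fraction $\alpha$ of the on-demand rate, they obtained the
optimal deterministic and randomized ratios $2-\alpha$ and $e/(e-1+\alpha)$.
These match the Bahncard bounds of Fleischer \cite{fleischer} and of Karlin,
Kenyon and Randall \cite{kkr}. For a single instance, several options that
never expire give multislope ski rental \cite{lotker}. Several kinds of
expiring discount cards were studied by Timm and Storandt \cite{timm}.

Several periods with zero rates give Meyerson's parking permit problem
\cite{meyerson}. Coester and Turoczy \cite{coester} recently showed that its
worst-case ratio is $K$ for deterministic algorithms and
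$\ln K + \ln\ln K + O(1)$ for randomized ones. De Lima, San Felice and Lee
\cite{delima} handled multi-unit demands by running single-unit algorithms in
parallel, and Hu {\em et al.} \cite{hu} gave deterministic algorithms for
permits with capacities. These models have no usage rates, and
Proposition~\ref{prop:separate} shows that splitting by levels fails once
rates are present. The bounds of \cite{wang13, coester} are sharper than ours
in their own settings. Ours cover all lists, and adapt to the list at hand.

Algorithm~\ref{alg:frac} uses the multiplicative update of online covering
\cite{buchbinder}, with one weight per option as in \cite{coester}. Its steady
supply of new money resembles the fixed-share method \cite{herbster}.
Quasi-uniform sampling is due to Varadarajan \cite{varadarajan} and Chan
{\em et al.} \cite{chan}, and Bansal and Pruhs \cite{bansal} extended it to
multi-cover. Bhore, Gupta and Kumar \cite{bhore} adapted it to online hitting
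set. Their ratios are logarithmic in the size of the set system, which in our
problem grows with the horizon. The proof of Lemma~\ref{lem:scales} builds on
Meyerson's idea of rare long runs at many scales. The proof of
Lemma~\ref{lem:search} uses the halving adversary known from online hitting of
intervals \cite{even}. Our contribution in Sec.~\ref{sec:index} is to fit
these two adversaries to an arbitrary list, and to show that a list which
resists both is easy for any number of instances.

\section{Concluding Remarks and Future Work}
\label{sec:conclusion}

We have shown that on every price list, the optimal randomized ratio for many
instances is at most a constant times the square of the ratio for one
instance. It is also $O(\log(K+1))$ for $K$ periods. Both ratios can be
estimated from the prices through a single index. The first bound requires
joint reservation, since reserving level by level can lose an unbounded
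factor.

We have not shown that the square is necessary, and we know of no family of
lists on which $R/R_1$ is unbounded. It is also open whether a similar
relation holds for deterministic algorithms that reserve whole instances.
Finally, the constants would have to be reduced considerably before the
guarantees become informative for short commercial price lists.

\begin{thebibliography}{99}

\bibitem{wang13}
W.~Wang, B.~Li, and B.~Liang, ``To reserve or not to reserve: Optimal online
multi-instance acquisition in IaaS clouds,'' in {\em Proc. ICAC}, 2013,
arXiv:1305.5608.

\bibitem{fleischer}
R.~Fleischer, ``On the Bahncard problem,'' {\em Theoret. Comput. Sci.},
vol.~268, 2001.

\bibitem{kkr}
A.~R. Karlin, C.~Kenyon, and D.~Randall, ``Dynamic TCP acknowledgment and
other stories about $e/(e-1)$,'' {\em Algorithmica}, vol.~36, 2003.

\bibitem{lotker}
Z.~Lotker, B.~Patt-Shamir, and D.~Rawitz, ``Rent, lease or buy: Randomized
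algorithms for multislope ski rental,'' in {\em Proc. STACS}, 2008.

\bibitem{meyerson}
A.~Meyerson, ``The parking permit problem,'' in {\em Proc. FOCS}, 2005.

\bibitem{coester}
C.~Coester and A.~Turoczy, ``Primal-dual online algorithms for the parking
permit problem,'' arXiv:2607.08262, 2026.

\bibitem{borodin}
A.~Borodin and R.~El-Yaniv, {\em Online Computation and Competitive Analysis}.
Cambridge University Press, 1998.

\bibitem{delima}
M.~S. de~Lima, M.~C. San~Felice, and O.~Lee, ``On generalizations of the
parking permit problem and network leasing problems,'' {\em Electron. Notes
Discrete Math.}, vol.~62, 2017.

\bibitem{varadarajan}
K.~Varadarajan, ``Weighted geometric set cover via quasi-uniform sampling,''
in {\em Proc. STOC}, 2010.

\bibitem{chan}
T.~M. Chan, E.~Grant, J.~K\"onemann, and M.~Sharpe, ``Weighted capacitated,
priority, and geometric set cover via improved quasi-uniform sampling,'' in
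{\em Proc. SODA}, 2012.

\bibitem{timm}
M.~Timm and S.~Storandt, ``On the multi-kind BahnCard problem,'' in
{\em Proc. ATMOS}, 2020.

\bibitem{hu}
X.~Hu, A.~Ludwig, A.~Richa, and S.~Schmid, ``Competitive strategies for online
cloud resource allocation with discounts: The 2-dimensional parking permit
problem,'' in {\em Proc. ICDCS}, 2015.

\bibitem{buchbinder}
N.~Buchbinder and J.~Naor, ``The design of competitive online algorithms via a
primal-dual approach,'' {\em Found. Trends Theor. Comput. Sci.}, vol.~3, 2009.

\bibitem{herbster}
M.~Herbster and M.~K. Warmuth, ``Tracking the best expert,'' {\em Machine
Learning}, vol.~32, 1998.

\bibitem{bansal}
N.~Bansal and K.~Pruhs, ``Weighted geometric set multi-cover via quasi-uniform
sampling,'' in {\em Proc. ESA}, 2012.

\bibitem{bhore}
S.~Bhore, A.~Gupta, and A.~Kumar, ``Improved online hitting set algorithms for
structured and geometric set systems,'' arXiv:2603.14293, 2026.

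\bibitem{even}
G.~Even and S.~Smorodinsky, ``Hitting sets online and unique-max coloring,''
{\em Discrete Appl. Math.}, vol.~178, 2014.

\end{thebibliography}

\appendices

\section{Proof of Lemma~\ref{lem:account}}
\label{app:account}

We may assume that OPT uses $\kappa$ at least once. Order the points of
$\kappa$ as the algorithm visits them, and let $t(z)$ be the slot of point
$z$. Write $\beta_j = b_{\phi_j}$. For $z \le z'$, let $\Gamma_j(z,z')$ be the
length of the points of types $1, \dots, j$ between $z$ and $z'$, minus
$W\rho_i(t(z') - t(z))$.

By \eqref{eq:plan-rate}, the decay factor of account $j$ is at least
$\exp(-W\rho_i/\beta_j)$ per slot. Solving \eqref{eq:account} gives, for every
point $z'$,
\begin{equation}
  \label{eq:solve}
  S_{\kappa,j} \ge \beta_j x_{\kappa,j}(z')
  \ge e^{-\ell_j} \int e^{\Gamma_j(z,z')/\beta_j} \, \ud z~,
\end{equation}
where the integral is over the points $z \le z'$ of type $j$.

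We choose points $z_m \ge \dots \ge z_0$, starting with the last point $z_m$.
Suppose $z_j$ is given. If the points of type $j$ before $z_j$ have length at
most $\beta_j$, put $z_{j-1} = z_j$. Otherwise take the earliest points of
type $j$ with total length $\beta_j$. Among them, choose $z_{j-1}$ so that
$e^{\Gamma_j(z_{j-1},z_j)/\beta_j}$ is at most its average over these points.
By \eqref{eq:solve} and the inequality $e^x \ge ex$,
\begin{equation*}
  S_{\kappa,j} \ge e \big( \Gamma_j(z_{j-1},z_j) - \beta_j\ell_j \big)~.
\end{equation*}
In both cases, the points of type $j$ before $z_{j-1}$ have length at most
$\beta_j$, and
\begin{equation}
  \label{eq:gamma}
  \Gamma_j(z_{j-1},z_j) \le \beta_j\ell_j + S_{\kappa,j}/e~.
\end{equation}

A point of type $j$ after $z_{j-1}$ lies between $z_{k-1}$ and $z_k$ for some
$k \ge j$, so it is counted in $\Gamma_k(z_{k-1},z_k)$. The differences
$t(z_k) - t(z_{k-1})$ sum to at most $\tau_i$. If $\kappa$ is used in
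$N \le \tau_i$ slots, the points with $\theta < \theta_m$ have length at most
$W\alpha_i N \le W C_\kappa$. Therefore
\begin{equation*}
  Y_\kappa \le W C_\kappa + W\rho_i\tau_i
  + \sum_j \big( \beta_j + \Gamma_j(z_{j-1},z_j) \big)~.
\end{equation*}
The lemma follows from \eqref{eq:gamma}, \eqref{eq:plan-fee} and
$\rho_i\tau_i = b_i \le C_\kappa$.
\qed

\section{Proof of Lemma~\ref{lem:round}}
\label{app:round}

{\bf Coverage:}
Suppose $X_t(\theta) \ge d$ for an integer $d \ge 1$. The number of live
tokens of an option is at least $2k_J$ times its active amount, minus one. So
$T_J$ has at least $2dk_J - n \ge dk_J$ live tokens with rate at most
$\theta$.

Suppose $T_j$ has at least $dk_j$ such tokens, where $j \ge 1$. Its leading
set $P$ of size $dk_j$ consists of such tokens. Either $T_{j-1}$ has at least
$dk_{j-1}$ of them, or $(j,P)$ has been repaired by slot $t$. In the second
case, the $d$ reservations of the repair have rate at most $\theta$. They are
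still active, because they were made no earlier than the creation of the
owner, which is still live. If the second case never occurs, $T_0$ has $d$
such tokens, and all of them were reserved.

{\bf Ownership:}
Fix $T_j$ and $m$. We claim that a token owns at most $2m$ distinct leading
sets of size $m$. Let $P$ be the leading set in slot $t$. Let $\omega \in P$
be the token that expires first, with last live slot $t_2$. Let
$\omega' \in P$ be the token whose first slot of leading, $t_1$, is latest.
Then $t_1 \le t \le t_2$.

Consider all tokens of $T_j$ that first lead by slot $t_1$ and remain live
through slot $t_2$. They include $P$ and are all live in slot $t$, so $P$
consists of the $m$ best of them. Hence the pair $(\omega,\omega')$ determines
$P$.

{\em Case 1:} The owner is $\omega'$. Then $\omega$ is live in the first slot
in which $\omega'$ leads, and is at least as good as $\omega'$. There are at
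most $m$ such tokens.

{\em Case 2:} The owner is $\omega$. The last slot in which $\omega$ leads
lies in $[t,t_2]$. The token $\omega'$ is live in that slot, and is at least
as good as $\omega$. Again there are at most $m$ such tokens. This proves the
claim.

{\bf Fees:}
Condition on $T_j$, which fixes its leading sets and their owners. For a
leading set $P$ of size $dk_j$, the number $|P \cap T_{j-1}|$ is binomial with
mean $g_j dk_{j-1}$. By the Chernoff bound, $(j,P)$ is repaired with
probability at most $e^{-d\gamma_j}$, where
$\gamma_j = k_{j-1}(g_j - 1 - \ln g_j)$. We have $\gamma_1 > 8.5$. Since
$x - \ln(1+x) \ge 0.3x^2$ on $[0,1]$, we also have
$\gamma_j \ge 19 \cdot 4^{j-2}$ for $j \ge 2$. The expected number of
instances reserved in repairs of sets owned by a given token of $T_j$ is thus
at most
\begin{equation*}
  \sum_{d \ge 1} d \cdot 2dk_j \, e^{-d\gamma_j}
  \le 2.02\, k_j e^{-\gamma_j}~.
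\end{equation*}
Because $\prod_{j \ge 2} g_j < 3$, a token enters $T_j$ with probability at
most $3k_j/k_J$ for $j \ge 1$, and enters $T_0$ with probability at most
$36/k_J$. So it causes in expectation at most
\begin{equation*}
  \frac{3}{k_J} \Big( 12 + 2.02 \sum_{j \ge 1} k_j^2 e^{-\gamma_j} \Big)
  \le \frac{42}{k_J}
\end{equation*}
reservations, all of its own option. Option $i$ has at most
$2k_J \sum_t r_i(t)$ tokens, which gives the factor $84$.
\qed

\section{Proof of Lemma~\ref{lem:scales}}
\label{app:scales}

Let \eqref{eq:cond-a} fail at $u$, and put $\theta = \Lambda^{-u}$. Let
$\bar v_h$ be the largest $v$ with $B(u,v) = f_h$. Since
$\bar v_h \ge uL$ and $f_h \ge 1/2$, the number $f_h 2^{\bar v_h}$ is an
integer. The input has $N$ unit demands. The $k$th demand is followed by the
next one after
\begin{equation*}
  G_k = 1 + \sum_h \xi_{k,h} f_h 2^{\bar v_h}
\end{equation*}
slots. The variables $\xi_{k,h} \in \{0,1\}$ are independent, with
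$\Pr[\xi_{k,h} = 0] = e^{-\theta/f_h}$. As $\theta \le f_h$,
\begin{equation*}
  \theta/(2f_h) \le \Pr[\xi_{k,h} = 1] \le \theta/f_h~.
\end{equation*}
For each $h$ with $F_h < \infty$, put $w_h = \Lambda F_h/\theta$. These
integers are nondecreasing powers of two, and we take $N$ to be the largest.

{\bf Online Cost:}
We claim that every option $i$ with $a_i \le \theta$ satisfies
\begin{equation}
  \label{eq:gap}
  \E[\min\{\rho_i G_k, b_i\}] \ge \theta/4~.
\end{equation}
This is clear if $\rho_i > \theta$. Otherwise $u_i \ge u$, and we take $h$
with $f_h = B(u,v_i) \le b_i$. Then $\bar v_h \ge v_i$, so
$\rho_i f_h 2^{\bar v_h} \ge f_h/2$. The event $\xi_{k,h} = 1$ alone gives
\eqref{eq:gap}.

We may assume that a deterministic algorithm reserves only in slots with a
demand, since postponing a reservation to the next such slot does no harm. Its
decision is independent of the gaps that follow. Let $\nu$ be the number of
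demands in the period of a new reservation of option $i$, with the input
continued indefinitely. The $\nu$ gaps following these demands, each truncated
at $\tau_i$, sum to at most $2\tau_i$. If $a_i \le \theta$, Wald's identity
and \eqref{eq:gap} give
\begin{equation*}
  \E[\nu] \le \frac{2\tau_i}{\E[\min\{G_k,\tau_i\}]} \le \frac{8b_i}{\theta}~.
\end{equation*}
The expected fees are thus at least $\theta/8$ times the expected number of
demands served at rates at most $\theta$. Every other demand has usage cost
more than $\theta$. The expected online cost is at least $N\theta/8$.

{\bf Good Blocks:}
For each $h$ with $F_h < \infty$, divide the demands into consecutive
{\em $h$-blocks} of size $w_h$. These partitions are nested. An $h$-block is
{\em good} if $\xi_{k,h'} = 0$ for all its demands $k$ and all $h' \ge h$. Put
$\lambda_h = \sum_{h' \ge h} \theta/f_{h'}$. Then
$\lambda_h \le 2\theta/f_h$ and $\lambda_{h+1} \le \lambda_h/2$. An $h$-block
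is good with probability
\begin{equation*}
  p_h = e^{-w_h\lambda_h} \ge \exp(-2\Lambda F_h/f_h)~.
\end{equation*}
The number of good blocks containing a given demand therefore has mean
$\mu = \sum_h p_h > 64\Lambda^2$. For $h < h'$, the indicators of its good
blocks have covariance
\begin{equation*}
  p_h p_{h'} (e^{w_h\lambda_{h'}} - 1)
  \le p_{h'} \lambda_{h'}/\lambda_h \le 2^{h-h'} p_{h'}~.
\end{equation*}
Here we used $e^{\epsilon s} - 1 \le \epsilon(e^s - 1)$ for
$0 \le \epsilon \le 1$. So the variance is at most $3\mu$. Call a demand
{\em bad} if it lies in no good block. By Chebyshev's inequality, this has
probability at most $3/\mu < 3/(64\Lambda^2)$.

{\bf Offline Cost:}
Assign each demand that is not bad to its good block with the largest $h$. By
nesting, all demands of that block are assigned to it. Serve the block by
back-to-back reservations of an option $i$ that attains $F_h$. This option has
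$b_i < 2F_h = 2\theta w_h/\Lambda$ and $a_i, \rho_i \le \theta/\Lambda$. For
$h \ge 2$ it also has $\rho_i \le 2^{-\bar v_{h-1}-1}/\Lambda$.

The event that demand $k$ is assigned to its $h$-block depends only on the
variables $\xi_{\cdot,h'}$ with $h' \ge h$. Conditioned on this event,
\begin{equation*}
  \E[\rho_i G_k] \le \rho_i + \rho_i \theta \sum_{h' < h} 2^{\bar v_{h'}}
  \le 2\theta/\Lambda~.
\end{equation*}
By \eqref{eq:span}, the assigned demands have total expected cost at most
$5N\theta/\Lambda$.

The bad demands form whole $1$-blocks. Serve such a block with an option that
attains $f_1$, starting afresh after every gap larger than $1$. Let $Z$ be the
number of these gaps in the block. By \eqref{eq:span}, the cost is at most
$D = 2f_1(1+Z) + 2\theta w_1$. Put $\eta = \theta w_1/f_1 \ge 1$. Without any
conditioning, $Z$ is binomial with mean at most $2\eta$, so
$\E[Z^2] \le 6\eta^2$ and $\sqrt{\E[D^2]} \le 9\theta w_1$. By the
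Cauchy--Schwarz inequality,
\begin{equation*}
  \E[D \cdot I(\mbox{bad})] \le 9\theta w_1 \frac{\sqrt 3}{8\Lambda}
  \le \frac{2\theta w_1}{\Lambda}~.
\end{equation*}
Altogether $\E[C_\OPT] \le 7N\theta/\Lambda$, and hence $R_1 \ge \Lambda/56$.
\qed

\section{Proof of Lemma~\ref{lem:search}}
\label{app:search}

Suppose $|\Phi(u,f)| > e^\Lambda$. The set $\{v : B(u,v) = f\}$ is an
interval. It contains the second coordinates of at least
$e^\Lambda - 1 \ge (L+2)2^{\Lambda-1}$ consecutive pivots for $f$, and these
pivots have first coordinates at least $u$. From them we form $2^{\Lambda-1}$
consecutive groups of $L+2$ pivots each.

The {\em corner} of a run of consecutive groups is the pair $(u',v')$, where
$u'$ is the first coordinate of its last pivot and $v'$ is the second
coordinate of its first pivot. An option {\em fits} the run if it dominates
the corner. We use three facts.
\begin{enumerate}
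  \item An option that fits a run has fee at least $B(u,v') = f$.
  \item An option that fits half of a run fits the whole run.
  \item An option that fits both halves has fee more than $\Lambda f$, by
  \eqref{eq:pivot}.
\end{enumerate}

For a run with corner $(u',v')$, put $\theta = \Lambda^{-u'}$ and
$g = \max\{1, \theta 2^{v'}\}$. The {\em test} of the run consists of
$f/\theta$ stretches of $g$ slots, each with one unit demand in its first
slot. Both numbers are integers. An option $i$ that does not fit has
$\alpha_i > \theta$ or $\rho_i > 2^{-v'}$, so
\begin{equation}
  \label{eq:nofit}
  a_i + \rho_i g > \theta~.
\end{equation}
The input consists of $\Lambda$ tests. The first is that of the run of all
groups. Each later run is a uniformly random half of the previous one, so the
last run is a single group.

{\bf Offline Cost:}
Take an option $i$ with $\bar b_i \le f$ that dominates the second to last
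pivot of the final group. For every test, $u_i \ge u'+1$ and $v_i \ge v'+L$.
Hence $a_i \le \theta/\Lambda$ and $\rho_i g \le \theta/\Lambda$. By
\eqref{eq:span}, $C_\OPT \le 2f + \Lambda \cdot 2f/\Lambda = 4f$.

{\bf Online Cost:}
Fix a deterministic algorithm. We distribute a charge of $f$ for each test. If
the algorithm uses a fitting reservation in the test, we charge $f$ to one
such reservation. Otherwise we charge $\theta$ for each demand to the instance
that serves it. An on-demand instance is charged at most its cost.

Consider a reservation of option $i$. For its charges of the second kind,
apply \eqref{eq:nofit} to all of these demands but the last. Their stretches
are disjoint and lie within the period. The last demand is charged at most
$1 \le a_i + b_i$. These charges therefore total at most $2b_i$ plus the usage
cost of the reservation.

Its charges of the first kind are zero if $b_i < f$, and at most $b_i$ if
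$b_i > \Lambda f$. In the remaining case, condition on the runs up to the test
in which the reservation is made. By facts 2 and 3, it fits the $j$th later
run with probability at most $2^{-j}$. Its expected charge of the first kind
is thus at most $2f \le 2b_i$.

The total charge $\Lambda f$ is therefore at most four times the expected
online cost. Hence $R_1 \ge \Lambda/16$.
\qed

\section{Proof of Proposition~\ref{prop:separate}}
\label{app:separate}

{\bf The List:}
Let $Q$ be a large integer. A {\em day} consists of $n$ consecutive
{\em bursts} $j = 0, \dots, n-1$, where burst $j$ has $Q^{n-j-1}$ slots.
Option $h = 0, \dots, n-1$ has fee $n^h$, rate $Q^{h-n}$ and a period of
$(2n)^h$ days. Serving one unit throughout burst $j$ has usage cost at most
$1/Q$ with an option $h \le j$. It has usage cost at least $1$ if no such
option is used.

Give option $0$ the share $1/2$ and every other option the share $1/(2n)$,
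whenever its rate is at most $\theta$. Let option $h$ have the single proxy
$\max\{0,h-1\}$ on $[a_h,1)$. Since $\rho_{h-1} = 2\rho_h$ and
$1 + \ln 2n \le 2n$, this plan has width $2$. By Proposition~\ref{prop:rand},
$R \le 2 \cdot 10^4$.

{\bf The Demands:}
On a day of {\em type $g$}, the demand during burst $j$ is $(j-g+1)^+$. A
{\em $0$-window} is one day of type $0$. For $h \ge 1$, an {\em $h$-window}
consists of $(2n)^h/2$ days of type $h$ followed by $n$ consecutive
$(h-1)$-windows. It lasts $(2n)^h$ days. The input is one $(n-1)$-window.

Reserve option $h$ at the start of every $h$-window, for all $h$. The fees are
$n^n$. On a day of type $g$, options $g, \dots, n-1$ are active, so burst $j$
can be served by options $g, \dots, j$. The number of days does not depend on
$Q$. For large $Q$ we thus get $C_\OPT \le 2n^n$.

{\bf The Cost of Separate:}
Fix a virtual user $\ell \le n$. For each
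$g \in \{0, \ell, 2\ell, \dots\}$ with $g + \ell \le n$, the user is busy
during burst $g+\ell-1$ of every day of type $g$. Give each of these bursts
the value $2^{-g}$. For $h \ge g$, the days of type $g$ in one $h$-window have
total value between $n^h/2$ and $n^h$. The total value is therefore at least
\begin{equation*}
  \lfloor n/\ell \rfloor \, n^{n-1}/2 \ \ge\ n^n/(4\ell)~.
\end{equation*}
Each valued burst either has usage cost at least its value, or uses a
reservation of an option $h \le g+\ell-1$. In the second case we charge the
value to that reservation.

Consider a reservation of option $h$. At most one of the chosen types
$g \le h$ can charge it. Days of that type lie inside $h$-windows, and the
reservation meets at most two of those. They contribute at most $2n^h$. The
reservation also meets at most $2(2n)^h$ days, and a day of type $g > h$ has
value at most $2^{-h-1}$. Such days contribute at most $n^h$. So the
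reservation is charged at most three times its fee.

Every schedule of user $\ell$ therefore costs at least $n^n/(12\ell)$. Summing
over $\ell$, Separate costs at least
$\frac{\ln n}{12}\, n^n \ge \frac{\ln n}{24}\, C_\OPT$.
\qed

\end{document}
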